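# How Far from Initialization Can Recurrent Neural Networks Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that SGD on a wide ReLU recurrent network learns a class of smooth sequence functions. Their proof works because SGD competes with every recurrent matrix close to the random initialization. How close must that matrix be, and what can such matrices compute?

We show that, for width $m$ and length $L$, efficient learning ends at Frobenius distance $m^{-1/4}$, up to factors polynomial in $L$, $\log m$ and the inverse input scale. Below this distance, vanilla SGD competes with the whole ball on any data, once the tokens are padded with noise. Above it, no efficient algorithm does. This lower bound is unconditional for statistical query algorithms, and holds for all algorithms under a worst-case lattice assumption.

We also describe the larger balls. At polynomial width and a small inverse-polynomial distance, the networks compute *exactly* the class $\mathsf{TC}^0$. Yet distance $O(\sqrt{n^3/L})$ suffices to run *every* Boolean circuit of size $n$.

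## 1 Introduction

Allen-Zhu and Li [1] gave an end-to-end learning guarantee for Elman recurrent neural networks (RNNs). Their argument has two halves. The first finds, for each target concept, a good recurrent matrix within Frobenius distance $\Delta/\sqrt m$ of the initialization. The second shows that SGD does as well as that matrix, and it uses nothing about the concept except $\Delta$. Later work enlarged the concept class by strengthening the first half [3, 4].

The second half therefore determines how far this approach can go. It raises two questions.

1. (Radius). For which $\Delta$ can SGD, or any algorithm, compete with the whole ball?
2. (Concepts). Which functions enter the ball as it grows?

On the first question, the analysis of [1] linearizes the network with error about $\Delta^{4/3}m^{-1/6}$, so it needs at least $m\ge\Delta^8$. On the second, the guarantees of [1, 3, 4] all concern the linearized network. Neither question can be settled from these results alone.

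- Nonlinearity $\nrightarrow$ Hardness. The error $\Delta^{4/3}m^{-1/6}$ is attained on individual inputs (Remark 6.2), but we shall see that learning continues well past that point.
- Hard networks $\nrightarrow$ Hard perturbations. The usual hardness reductions choose all the weights. Here the weights are random, and the reduction may change them only by $o(1)$ in total.

We answer both questions. In the following summary, $m$ is a large polynomial in $L$, and the first four rows omit $\mathsf{poly}(L)$ factors.

| Distance $\Delta/\sqrt m$ | The ball |
|---|---|
| below $m^{-3/8}$ | is linear on each input [1] |
| below $m^{-1/4}$ | is learned by SGD (Theorem 1) |
| above $m^{-1/4}$ | is hard to learn (Theorem 2) |
| above $m^{-1/(2K+2)}$ | contains all small networks with $K$ hidden layers (Theorem 3) |
| below $1/\mathsf{poly}(L)$ | contains only constant-depth computations (Theorem 4) |
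| above $L^{-1/2+\delta}$ | contains all circuits of size $L^{\Omega(\delta)}$ (Theorem 5) |

## 2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The ReLU is $\sigma$. The expression $a=b\pm c$ means $\|a-b\|\le c$.

As in [1], let $\rho=100Ld\log m$, where $d$ is the output dimension. We assume throughout that $m\ge\mathsf{poly}(\rho)$ for a sufficiently large polynomial. "With high probability" (w.h.p.) means with probability $1-e^{-\Omega(\rho^2)}$.

## 3 Problem Formulation

### 3.1 The Learner Network

A true input consists of unit vectors $x^\star_2,\dots,x^\star_L\in\mathbb R^{d_x}$ whose last coordinate is $1/2$. The network receives the *seed* $x_1=(0,1)$, followed by $x_\ell=(\varepsilon_x x^\star_\ell,0)$, where $\varepsilon_x\le 1/L$. It computes
$$h_0=0,\qquad g_\ell=Wh_{\ell-1}+Ax_\ell,\qquad h_\ell=\sigma(g_\ell),\qquad F_\ell(x^\star;W)=Bh_\ell .$$
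The entries of $W$ and $A$ are i.i.d. $\mathcal N(0,2/m)$, and those of $B$ are i.i.d. $\mathcal N(0,1/d)$. Only $W$ is changed. This is the model of [1], except that the last token is an ordinary token rather than a constant.

The loss $G(\cdot,y)$ is convex and 1-Lipschitz, with $|G(0,y)|\le1$. For an output scale $\lambda\in(0,1]$ and a distribution $\mathcal D$, let
$$\mathsf{Obj}(x^\star,y^\star;W')=\sum_{j=3}^L G\big(\lambda F_j(x^\star;W+W'),y_j^\star\big),\qquad \mathsf{Obj}(W')=\mathbb E_{\mathcal D}\,\mathsf{Obj}(x^\star,y^\star;W').$$
SGD starts at $W_0=0$ and updates $W_{t+1}=W_t-\eta\nabla\mathsf{Obj}(x^\star,y^\star;W_t)$ on a fresh sample, with the convention $\sigma'(0)=1$.

**Definition 3.1.** *A distribution is* diffuse *if there is a subspace $\mathcal V\subseteq\mathbb R^{d_x}$ of dimension at least $\rho^2$ with the following property. For every $\ell$ and every vector $a\not\perp\mathcal V$, the conditional density of $\langle a,x_\ell^\star\rangle$ given the earlier tokens is at most $\sqrt{\dim\mathcal V}/\|P_{\mathcal V}a\|$.*

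*Remark* 3.2. Any distribution can be made diffuse by padding. Replace each token $(v,\frac12)$ with $(v/\sqrt3,\ \xi/\sqrt2,\ \frac12)$, where $\xi$ is a fresh uniform unit vector in $\mathbb R^{\lceil\rho^2\rceil}$. This only rescales the arguments of the concepts in [1] by a constant.

A *binary token* is $(b/2,\ \xi/\sqrt2,\ \frac12)$, where $b\in\{\pm1\}$ and $\xi\in\mathbb R^{\lceil\rho^2\rceil}$ is any unit vector.

### 3.2 Concept Class

Our concept class is the entire ball around the initialization:
$$\mathsf{OPT}_\Delta=\min\big\{\mathsf{Obj}(W'):\ \|W'\|_F\le\Delta/\sqrt m\big\}.$$
A learner sees $W,A,B$ and has access to $\mathcal D$. It may output any predictor.

## 4 Our Result: Efficient Learning Ends at $\Delta=m^{1/4}$

**Theorem 1** (learning). *Let $\mathcal D$ be diffuse, $\Delta\ge1$ and $\varepsilon\in(0,1)$. Suppose*
$$m\ \ge\ \Delta^4\cdot\mathsf{poly}(\rho)/(\varepsilon\varepsilon_x)^2 .$$
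*Then, for a suitable $\eta$ and $T=\lceil\mathsf{poly}(\rho)\lambda^2\Delta^2/\varepsilon^2\rceil$, w.h.p. $\min_{t\le T}\mathsf{Obj}(W_t)\le\mathsf{OPT}_\Delta+\varepsilon$.*

For the lower bound, we score only the last output, with the hinge loss. We work with small inputs, as [1] does. For a large absolute constant $C_0$, assume
$$d=1,\qquad m^{-1/15}\le\varepsilon_x\le\rho^{-C_0},\qquad \varepsilon_x\le\lambda\le1. \tag{4.1}$$
For $J\subseteq\{2,\dots,L-2\}$, let $\mathcal D_J$ have independent uniform binary tokens and label $\chi_J=\prod_{\ell\in J}b_\ell$. This distribution is diffuse.

**Theorem 2** (lower bound). *Assume (4.1), and let $\Delta_-=\varepsilon_xm^{1/4}$ and $\Delta_+=\varepsilon_x^{-3}m^{1/4}$.*

*(a) W.h.p. $\mathsf{OPT}_{\Delta_+}=0$ for every $\mathcal D_J$. If $m\le2^{L/2}$, then w.h.p. $\mathsf{OPT}_{\Delta_-}\ge\frac12$ for all but a $2^{-\Omega(L)}$ fraction of the sets $J$.*

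*(b) An algorithm making $2^{L/4}$ statistical queries of tolerance $2^{-L/4}$ reaches risk $\frac12$ on a random $\mathcal D_J$ with probability at most $2^{-\Omega(L)}$.*

*(c) Let $m\le\mathsf{poly}(L)$. Suppose an algorithm running in time $\mathsf{poly}(m,1/\varepsilon)$ reaches risk $\mathsf{OPT}_{\Delta_+}+\varepsilon$ with probability $2/3$ on every diffuse distribution. Then the $\widetilde O(n^{1.5})$-unique shortest vector problem can be solved in randomized polynomial time.*

Theorem 2 comes from the first level of a hierarchy. A *$(K,n)$-network* is a function
$$N(x^\star)=\big\langle u_*,\sigma(U_K\cdots\sigma(U_1X))\big\rangle,\qquad X=(x_2^\star,\dots,x^\star_{L-K-1}),$$
with at most $n$ neurons per layer and $\|u_*\|,\|U_i\|_F\le n$. The constant coordinate of the tokens supplies biases.

**Theorem 3** (distance gives depth). *Let $d=1$, $d_x\le n$, $L\ge K+4$ and $\varepsilon\in(0,1)$. Suppose $1/\varepsilon_x\ge\mathsf{poly}(\rho,n^K,1/\varepsilon)$, $\Lambda\ge1/\varepsilon_x$, and*
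$$\beta:=(\Lambda/\sqrt m)^{1/(K+1)}\le\varepsilon_x^3 .$$
*W.h.p., for every $(K,n)$-network $N$ there is $W'$ with $\|W'\|_F\le\beta/\varepsilon_x^2$ such that $F_L(x^\star;W+W')=\Lambda(N(x^\star)\pm\varepsilon)$ on all inputs.*

**Theorem 4** (depth needs distance). *Let $d_x<m$ and $\max\{1/m,\rho\varepsilon_x\}\le\mu\le\rho^{-100}$. W.h.p. the following holds for every $\|W'\|\le\mu$ and every $K\ge1$. Some feedforward ReLU network with $K$ hidden layers, width $O(mL)$ and weights bounded by $\mathsf{poly}(m)$ computes every $F_j(x^\star;W+W')$, on all inputs, within error $2\sqrt m\,\mu^{K/4}$.*

**Corollary 4.1.** *Consider families of Boolean functions of binary tokens, followed by $O(1)$ dummy tokens. A family lies in non-uniform $\mathsf{TC}^0$ if and only if, for some $m\le\mathsf{poly}(L)$ and $\varepsilon_x\le\rho^{-101}$, w.h.p. it is computed with margin $1$ by a network within Frobenius distance $\rho^{-100}$ of the initialization.*

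The restriction to an inverse-polynomial distance cannot be relaxed to $o(1)$, unless $\mathsf{TC}^0=\mathsf{P/poly}$.

**Theorem 5** (length replaces distance). *Assume (4.1) and $L\ge3000n^2$. There is $P=\Theta(L/n)$ such that w.h.p. the following holds. For every circuit $f:\{\pm1\}^n\to\{\pm1\}$ with $n$ two-input NOR gates, there is $W'$ with*
$$\|W'\|_F=O\big(\sqrt{n^3/L}\big)$$
*such that $f(b)\cdot\lambda F_L(x^\star;W+W')\ge1$ for every $b$. Here $x^\star$ is any sequence of binary tokens that presents $b_1,\dots,b_n$, each repeated $P$ times, ending at position $L-2$.*

### 4.1 Contribution, Interpretation, and Discussion

**Over-parameterization.** Take $\varepsilon_x=1/\mathsf{poly}(\rho)$. Theorem 1 lowers the width needed to compete with the ball from $\Delta^8$ to $\Delta^4$. Theorem 2 rules out $\Delta^{4-\delta}$, whatever algorithm replaces SGD. Part (a) is unconditional: the distance to the nearest network computing a typical parity is $m^{-1/4}\rho^{\pm O(1)}$.

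**Concept class.** With distance and input scale about $m^{-\delta}$, Theorems 3 and 4 show that the available depth is $\Theta(1/\delta)$, although the network runs for $L$ steps. So no analysis confined to the regime of Corollary 4.1, linearized or not, can reach all regular languages unless $\mathsf{TC}^0=\mathsf{NC}^1$ [13].

**Scope.** Our lower bound concerns the ball, not the smaller concept class of [1], and we do not improve the width used in the first half of their argument. Theorem 1 uses diffuse tokens and fresh samples, and it bounds the best iterate. We do not determine the exponent of $L$ between Theorems 4 and 5.

**Comparison to feedforward networks.** For smooth activations, a linearization error of order $\Delta^2/\sqrt m$ follows from Hessian bounds [6]. Bai and Lee [5] studied two-layer networks at the scale where this quadratic term matters. We obtain the same rate for ReLU with shared weights, and show that the scale is a computational boundary. Daniely, Srebro and Vardi [7] prove hardness for small random perturbations of adversarial weights. Our setting is the reverse.

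**Comparison to other work on RNNs.** Panigrahi and Goyal [3] showed that tokens can be recovered linearly from the hidden state. Lemma 7.1 is a version of that idea that also controls all other reading times. Programming a fixed circuit by adding feedback is an idea from reservoir computing [8, 9], and our contribution is the vanishing norm of the feedback. Linear state-space models were placed in $\mathsf{TC}^0$ in [10]. Evaluating a nonlinear RNN by a parallel fixed-point iteration appears in [11].

### 4.2 Conclusion

The guarantee behind [1] extends to radius $\Delta\approx m^{1/4}$, and no efficient algorithm extends it further. Larger perturbations add depth one layer at a time. General sequential computation appears at a distance that is inverse polynomial in the length.

# Proof Overview

The proofs have four steps, each given in full below.

1. We write the perturbed network as the fixed point of a strong contraction. This gives stability and Theorem 4 (Section 5).
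2. A change of $W$ shifts step $\ell$ by an amount that is determined *before* token $\ell$ arrives. The new token therefore smooths the ReLU, which gives Theorem 1 (Section 6).
3. We take over a few neurons, let them read the hidden state, and send their result along $B$, which amplifies it by about $\sqrt m$. With $K$ layers of strength $\beta$, the output has size $\beta^{K+1}\sqrt m$ (Sections 7 and 8).
4. We combine these steps to prove Theorem 2 (Section 9).

Let $D_\ell=\mathrm{diag}(\mathbb 1_{g_\ell\ge0})$ and $\mathsf{Back}_{i\to j}=BD_jW\cdots D_{i+1}W$. We call an input *regular* if it has the properties of Lemma A.1, quoted from [1]. The *null input* $x^{(0)}$ is the seed followed by zeros. It is regular w.h.p.

## 5 Stability Through Contraction

Fix a regular input and stack all time steps into vectors in $\mathbb R^{mL}$. Let $(\mathbf Wv)_\ell=Wv_{\ell-1}$, and define $\mathbf W'$ likewise. Put
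$$\mathbf D=\mathrm{diag}(D_1,\dots,D_L),\qquad \mathbf R=(\mathbf I-\mathbf{WD})^{-1},\qquad \mathbf M=\mathbf{RW}.$$
The blocks of $\mathbf M$ are the products $WD_{\ell-1}W\cdots D_{i+1}W$. By Lemma A.1(d,e),
$$\|\mathbf R\|,\|\mathbf M\|\le\rho^4,\qquad \|\mathbf M_{I,I}\|\le\rho^2\sqrt{|I|/m}\quad\text{for }|I|\le m/\rho^3. \tag{5.1}$$

Let $E(\gamma)=\sigma(g+\gamma)-\sigma(g)-\mathbf D\gamma$. This map is coordinatewise 1-Lipschitz, and $E(\gamma)$ is supported on $I(\gamma)=\{k:|g_k|\le|\gamma_k|\}$. If $\|\gamma\|\le r$ with $r\in[1/m,1]$, then
$$|I(\gamma)|\le\rho\,r^{2/3}m. \tag{5.2}$$
Indeed, only $O(Lr^{2/3}m)$ coordinates have $|g_k|\le r^{2/3}/\sqrt m$, and at most $r^{2/3}m$ have $|\gamma_k|$ above that value.

For a forcing $a\in\mathbb R^{mL}$, let $g+\gamma^a$ be the preactivations of the recurrence
$$\widetilde h_\ell=\sigma\big((W+W')\widetilde h_{\ell-1}+Ax_\ell+a_\ell\big).$$
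The next lemma recasts the sparse sign-change argument of [2] as a contraction.

**Lemma 5.1** (contraction). *Let $\mu\in[1/m,\rho^{-100}]$ and $\|W'\|,\|a\|,\|a'\|\le\mu$. Then:*

*(a) $\|\gamma^a\|\le\rho^{10}\mu$.*

*(b) $\|\gamma^a-\gamma^{a'}\|\le\rho^9\|a-a'\|$.*

*(c) Starting from $\gamma^{(0)}=0$, the iteration*
$$\gamma^{(i+1)}=\mathbf R\big(a+\mathbf W'\sigma(g+\gamma^{(i)})\big)+\mathbf ME(\gamma^{(i)})$$
*satisfies $\|\gamma^{(K)}-\gamma^a\|\le\mu^{K/4}$.*

*Proof.* Put $s=\rho^8\mu^{2/3}m$ and $\theta=2\rho^6\mu^{1/3}$. By (5.1), $\|\mathbf M_{I,I}\|\le\theta$ whenever $|I|\le4s$. Consider the closed set of pairs $(e,f)$ with
$$\|f\|\le\rho\mu,\qquad\|e\|\le2\rho^5\mu,\qquad\|e\|_0\le s.$$
For such a pair let $\gamma=\mathbf Rf+\mathbf Me$, and map the pair to
$$e^+=E(\gamma),\qquad f^+=a+\mathbf W'\sigma(g+\gamma).$$

We have $\|\gamma\|\le\rho^{10}\mu$, so $|I(\gamma)|\le s$ by (5.2). Hence $\|e^+\|\le\rho^4\|f\|+\theta\|e\|$. Also $\|f^+\|\le\mu(2+2\sqrt L)$. So the set is mapped into itself.

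For two pairs, with forcings $a$ and $a'$, denote differences by $\delta$. The four supports involved have total size at most $4s$, so
$$\|\delta e^+\|\le\rho^4\|\delta f\|+\theta\|\delta e\|,\qquad \|\delta f^+\|\le\|\delta a\|+\rho^4\mu(\|\delta f\|+\|\delta e\|). \tag{5.3}$$
Since $\rho^8\mu\le\theta^2$, for fixed $a$ the map contracts the norm $\|e\|+(\rho^4/\theta)\|f\|$ by the factor $2\theta\le\mu^{1/4}$. At its fixed point,
$$\gamma=\mathbf W\big(\sigma(g+\gamma)-\sigma(g)\big)+\mathbf W'\sigma(g+\gamma)+a .$$
This is the recurrence, so $\gamma=\gamma^a$, which proves (a).

The fixed point has norm at most $\rho^{-4}$ in the contracted norm. Iterating from $(0,0)$ therefore gives (c). Finally, at two fixed points, (5.3) gives $\|\delta e\|\le2\rho^4\|\delta f\|$ and then $\|\delta f\|\le2\|\delta a\|$. This proves (b). □

*Proof of Theorem 4.* Use the null input as the base, with forcing $a_\ell=A(x_\ell-x^{(0)}_\ell)$. Then $\|a\|\le3\sqrt L\varepsilon_x\le\mu$ for every input.

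The vector $\gamma^{(1)}$ is affine in the input. Each later iterate is affine in the input and in $\sigma(\pm(g+\gamma^{(i)}))$. So $B\sigma(g_j+\gamma_j^{(K)})$ is computed with $K$ hidden layers, carrying the input along by $x=\sigma(x)-\sigma(-x)$. The weights are bounded by (5.1). The error bound follows from Lemma 5.1(c) and $\|B\|\le2\sqrt m$. □

## 6 First-Order Approximation on Average

Let $\mathcal D$ be diffuse. W.h.p. every row $A_k$ satisfies $\|P_{\mathcal V}A_k\|^2\ge\dim\mathcal V/m$. For $\ell\ge2$, it follows that
$$\text{given the earlier tokens, } g_{\ell,k}\text{ has density at most }\sqrt m/\varepsilon_x. \tag{6.1}$$

Write $\mathbb E_{\rm reg}[\cdot]=\mathbb E_{\mathcal D}[\,\cdot\,\mathbb 1_{\rm regular}]$. For $\|W'\|\le1$, the loss is at most $\mathsf{poly}(m)4^L(1+\sum_\ell\|Ax_\ell\|)$ in absolute value. By Lemma A.1, Cauchy–Schwarz and Markov's inequality, w.h.p. irregular inputs contribute only $e^{-\Omega(\rho^2)}$ to $\mathsf{Obj}(W')$, uniformly over such $W'$.

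**Lemma 6.1** (smoothing by the fresh token). *Let $\mu\in[1/m,\rho^{-100}]$ and $\|W'\|,\|W''\|\le\mu$. On regular inputs, $\|\nabla F_j(W+W')[V]\|\le\mathsf{poly}(\rho)\sqrt m\,\|V\|$ for every $V$. Moreover,*
$$\mathbb E_{\rm reg}\big\|F_j(W+W'')-F_j(W+W')-\nabla F_j(W+W')[W''-W']\big\|\le\mathsf{poly}(\rho)\,\frac{\mu^2\sqrt m}{\varepsilon_x}.$$

*Proof.* Let tildes refer to $W+W'$, and let $\gamma=\widetilde g-g$. The derivatives in direction $V$ obey
$$\dot g_\ell=(W+W')\dot h_{\ell-1}+V\widetilde h_{\ell-1},\qquad \dot h_\ell=\widetilde D_\ell\dot g_\ell .$$
Thus $\dot g=\mathbf Rf+\mathbf Me$, where $f_\ell=W'\dot h_{\ell-1}+V\widetilde h_{\ell-1}$, and $e=(\widetilde{\mathbf D}-\mathbf D)\dot g$ is supported on $I(\gamma)$. As in Lemma 5.1, $\|e\|\le2\rho^4\|f\|$. Hence $\|\dot g\|\le3\rho^8(\mu\|\dot g\|+\rho\|V\|)$, which gives $\|\dot g\|\le\rho^{10}\|V\|$. This proves the first claim.

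Unrolling the recursion gives
$$\nabla F_j(W+W')[V]-\nabla F_j(W)[V]=\sum_{\ell\le j}\mathsf{Back}_{\ell\to j}\Big(D_\ell\big(W'\dot h_{\ell-1}+V(\widetilde h_{\ell-1}-h_{\ell-1})\big)+e_\ell\Big).$$
Each column of $\mathsf{Back}_{\ell\to j}$ has norm $O(\rho)$. So the terms other than $e_\ell$ total at most $\mathsf{poly}(\rho)\sqrt m\,\mu\|V\|$. On a regular input, the term with $e_\ell$ is at most
$$O(\rho)\cdot\mathbb 1\big\{\|\gamma_\ell\|\le\rho^{10}\mu,\ \|\dot g_\ell\|\le\rho^{10}\|V\|\big\}\cdot\sum_k|\dot g_{\ell,k}|\,\mathbb 1\{|g_{\ell,k}|\le|\gamma_{\ell,k}|\}. \tag{6.2}$$

We bound the expectation of (6.2) over all inputs. The term $Ax_\ell$ cancels in $\gamma_\ell$ and does not occur in $\dot g_\ell$. So both vectors are determined by the tokens *before* $\ell$, and both vanish for $\ell=1$. By (6.1) and Cauchy–Schwarz, the conditional expectation of the sum over $k$ is at most
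$$\frac{2\sqrt m}{\varepsilon_x}\sum_k|\dot g_{\ell,k}||\gamma_{\ell,k}|\le\frac{2\sqrt m}{\varepsilon_x}\|\dot g_\ell\|\|\gamma_\ell\|.$$
Therefore
$$\mathbb E_{\rm reg}\big\|\nabla F_j(W+W')[V]-\nabla F_j(W)[V]\big\|\le\mathsf{poly}(\rho)\sqrt m\,\mu\|V\|/\varepsilon_x. \tag{6.3}$$

Along the segment from $W'$ to $W''$, the output is continuous and piecewise polynomial. Its derivative equals the formal one except at finitely many points, because a preactivation that vanishes on an interval also has zero derivative there. Integrate (6.3) along the segment with $V=W''-W'$, and apply it once more at $W'$. □

*Remark* 6.2. Averaging over inputs is necessary. Fix an input, let $d=1$, and put $t=c(\Delta/\sqrt m)^{2/3}$ for a small constant $c$. The coordinates of $g_2$ are i.i.d. Gaussian given $h_1$, so $\Theta(tm)$ of them have $-t/\sqrt m\le g_{2,k}<0$ and $B_k\ge1$. Let $u$ equal $2t/\sqrt m$ on these coordinates and zero elsewhere. Then $W'=uh_1^\top/\|h_1\|^2$ lies in the ball, and the linearization error of $F_2$ is $\Omega(t^2\sqrt m)=\Omega(\Delta^{4/3}m^{-1/6})$. This matches [1, Lemma 6.1].

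*Proof of Theorem 1.* Let $W^*$ attain $\mathsf{OPT}_\Delta$, and put $r=\Delta/\sqrt m$ and $\mu=4\rho r$. By Lemma 6.1, regular stochastic gradients in the ball of radius $\mu$ have Frobenius norm at most $\Gamma=\lambda\,\mathsf{poly}(\rho)\sqrt m$. Choose
$$T=\lceil(10\rho^2\Gamma r/\varepsilon)^2\rceil,\qquad\eta=r/(\Gamma\sqrt T).$$
W.h.p. all $T\le\mathsf{poly}(m)$ samples are regular.

Let $t_*$ be the first time at which $\mathsf{Obj}(W_t)\le\mathsf{OPT}_\Delta+\varepsilon$ or $\|W_t\|_F>\mu$. For $t<t_*$, the convexity of $G$, Lemma 6.1 and the assumption on $m$ give
$$\mathbb E_{\rm reg}\langle\nabla\mathsf{Obj}(x^\star,y^\star;W_t),W_t-W^*\rangle\ \ge\ \mathsf{Obj}(W_t)-\mathsf{Obj}(W^*)-\varepsilon/2\ \ge\ \varepsilon/2 .$$
These inner products are bounded by $2\Gamma\mu$. By Azuma's maximal inequality, w.h.p. the sum of the first $t$ of them is at least $t\varepsilon/2-\rho\Gamma\mu\sqrt T$, for all $t\le\min\{t_*,T\}$. Expanding the update gives, for these $t$,
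$$\|W_t-W^*\|_F^2\le r^2+\eta^2\Gamma^2T+2\rho r\mu-\eta t\varepsilon\le9\rho^2r^2-\eta t\varepsilon .$$
In particular $\|W_t\|_F<\mu$, so the process does not stop by leaving the ball. At $t=T$ the right side is negative. Hence $t_*<T$, and $W_{t_*}$ has the required risk. □

## 7 Planting a Few Neurons

Let $d=1$. Fix a set $\mathcal S$ of neurons, and put $\bar n=d_x+|\mathcal S|+2$. In this section we assume $m^{-1/12}\le\varepsilon_x\le1/\mathsf{poly}(\rho,\bar n)$.

Let $\bar B$ be $\sqrt{2/m}\,B^\top$ with its coordinates in $\mathcal S$ set to zero. We use perturbations of the form
$$W'=(\text{arbitrary rows in }\mathcal S)+\bar Bu^\top,\qquad u\text{ supported on }\mathcal S .$$
Split the perturbed state $\widetilde h_\ell$ into its part $y_\ell$ on $\mathcal S$ and its part $\bar h_\ell$ off $\mathcal S$. Put $\zeta_\ell=\langle u,y_{\ell-1}\rangle$.

Then $\bar h$ is itself an Elman network, which we call the *bulk*. Its tokens are
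$$z_\ell=(x_\ell,\,y_{\ell-1},\,\zeta_\ell)\in\mathbb R^{\bar n}.$$
Its weights are i.i.d. $\mathcal N(0,2/m)$, and are independent of the rows of $W$ and $A$ in $\mathcal S$.

Let $\omega=2\sqrt L\varepsilon_x$. A sequence $z$ is *admissible* if $z_1$ is the seed, and the other tokens are orthogonal to the seed with $\sum_{\ell\ge2}\|z_\ell\|^2\le\omega^2$. We set $z_\ell=0$ for $\ell\le0$. Our estimates hold for all admissible sequences at once, so the feedback through $y$ causes no dependence problem.

Fix a reference time $3\le\tau\le L$. A *probe* is a list $w=(w_0,\dots,w_{\tau-2})$ of vectors orthogonal to the seed, indexed by lag. We write $\|w\|^2=\sum_l\|w_l\|^2$.

**Lemma 7.1** (reading). *W.h.p. every probe $w$ has a vector $v_w$, with $\|v_w\|\le2\|w\|$, such that for every admissible $z$ and every $t\in[L]$,*
$$\langle v_w,\bar h_t(z)\rangle=\sum_l\alpha_l\langle w_l,z_{t-l}\rangle\pm\varepsilon_x^3\|w\| .$$
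*The coefficients $\alpha_l\in[0,1]$ may depend on $w,z,t$. They satisfy:*

*(a) $\alpha_0\ge1/3$.*

*(b) If $t=\tau$, then $\alpha_l\ge1-L\omega$.*

*(c) If $t,\tau\ge L/2$ and $l+1\le L/4$, then $\alpha_l\ge1-24(l+1)/L-L\omega$.*

The proof is in Appendix B.

One probe will serve as a *clock*. Let $\mathbf e$ be the direction of the constant coordinate $1/2$ of the true tokens. Take $w_0=-2\mathbf e/\varepsilon_x$ and $w_{\tau-2}=2\mathbf e/\varepsilon_x$, with all other lags zero. Before time $\tau$, lag $\tau-2$ sees only the seed or zero. So, up to error $O(\varepsilon_x^2)$, the reading of $v_{\rm clock}$ always lies in $[-1,1]$, and it is
$$0\ \text{ for }t=1,\qquad \le-\tfrac13\ \text{ for }2\le t<\tau,\qquad \pm L\omega\ \text{ for }t=\tau. \tag{7.1}$$

Call a run *small up to time $t$* if $\|y_\ell\|,|\zeta_\ell|\le\varepsilon_x$ for all $\ell\le t$. Its bulk tokens up to time $t$ are then admissible. Put $\nu=\rho^2\bar n/\sqrt m$.

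**Lemma 7.2** (isolation and output). *W.h.p. there is a number $\mathsf{gain}\ge\Omega(\sqrt m/\rho^2)$ such that the following hold for every input and every $W'$ of the above form.*

*(a) If the run is small up to time $t$, then $y_{t+1}=\sigma(W'_{\mathcal S}\widetilde h_t\pm\nu)$.*

*(b) If the run is small up to time $L$, then*
$$F_L(x^\star;W+W')=\mathsf{gain}\cdot\zeta_L\pm\mathsf{poly}(\rho,\bar n)\Big(1+\sqrt m\,\varepsilon_x^{2/3}|\zeta_L|+\sqrt m\max_{\ell<L}|\zeta_\ell|\Big).$$

*Proof.* Bulk states are $4^L$-Lipschitz in $z$, and have norm at most $2$ by Lemma B.1. The admissible sequences have a net of mesh $4^{-L}/m$ and size $e^{O(\bar n\rho^2)}$.

For each fixed $z$, the bulk states are independent of the rows $W_{\mathcal S}$. Gaussian tails and a union bound over the net therefore give
$$\|W_{\mathcal S}(\bar h_t(z),y)\|+\|A_{\mathcal S}\|\le\nu\qquad\text{for all admissible }z,\text{ all }t,\text{ and }\|y\|\le1. \tag{7.2}$$
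This proves (a).

For (b), let $z^\circ$ be $z$ with every $\zeta_\ell$ replaced by zero, and let $h^\circ_\ell=(\bar h_\ell(z^\circ),y_\ell)$. For fixed $z^\circ$, the bulk state is independent of $B$. The same net argument gives $|Bh_L^\circ|\le\mathsf{poly}(\rho,\bar n)$.

Both $\widetilde h$ and $h^\circ$ are forced trajectories of the *unperturbed* network around the null input. Off $\mathcal S$, the forcing is $A(x_\ell-x_\ell^{(0)})$, plus $\bar B\zeta_\ell$ in the case of $\widetilde h$. On $\mathcal S$, choose the forcing that makes the preactivation equal to $y_\ell$. By (7.2), both forcings have norm at most $\rho\varepsilon_x$, and at step $\ell$ they differ by at most $2\nu+2|\zeta_\ell|$.

Apply Lemma 5.1(b) to the first $L-1$ steps. Writing $g^\circ_L$ for the last preactivation of $h^\circ$, we get
$$\widetilde h_L=\sigma(g_L^\circ+\bar B\zeta_L)\pm\mathsf{poly}(\rho)\big(\nu+\max_{\ell<L}|\zeta_\ell|\big).$$
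Multiplying by $B$ costs a factor $2\sqrt m$ in this error.

By Lemma 5.1(a) and (5.2), both $g_L^\circ$ and $g_L^\circ+\bar B\zeta_L$ have the signs of the null trajectory outside $\mathsf{poly}(\rho)\varepsilon_x^{2/3}m$ coordinates. Since $|B_k|\le\rho$ w.h.p.,
$$B\sigma(g^\circ_L+\bar B\zeta_L)=Bh_L^\circ+BD_L^{(0)}\bar B\,\zeta_L\pm\mathsf{poly}(\rho)\varepsilon_x^{2/3}\sqrt m\,|\zeta_L| .$$
Set $\mathsf{gain}=BD_L^{(0)}\bar B$. By Lemma A.1(a), the mask $D_L^{(0)}$ has $\Omega(m/\rho^2)$ ones. It is independent of $B$, so $\mathsf{gain}\ge\Omega(\sqrt m/\rho^2)$ w.h.p. □

## 8 Existence of Deep Computations Near Initialization

### 8.1 Planting a Feedforward Network

*Proof of Theorem 3.* Let $\mathcal S$ consist of $K$ disjoint groups of $n$ neurons, and let $\tau=L-K-1$. Here $\mathsf{poly}$ stands for $\mathsf{poly}(\rho,n^K)$. Define $W'$ as follows.

- Neuron $k$ of group 1 gets the row $\beta(v_w+3n\sqrt L\,v_{\rm clock})$. Here $w_l$ is the part of row $k$ of $U_1$ that acts on token $\tau-l$, divided by $\varepsilon_x$.
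- Group $i\ge2$ reads group $i-1$ through the matrix $\beta U_i$.
- The vector $u$ equals $\Lambda u_*/(\mathsf{gain}\cdot\beta^K)$ on group $K$, and is zero elsewhere.

Since $\Lambda=\beta^{K+1}\sqrt m$, we have $\|W'\|_F\le\mathsf{poly}\cdot\beta/\varepsilon_x\le\beta/\varepsilon_x^2$.

While the run is small, the main term in the reading of $v_w$ is at most $n\sqrt L$ in absolute value. By Lemma 7.1, (7.1) and Lemma 7.2(a), group 1 at time $t+1$ equals
$$\pm\,\mathsf{poly}\cdot\beta\varepsilon_x\quad(t<\tau),\qquad\qquad \beta\big(\sigma(U_1X)\pm\mathsf{poly}\cdot\varepsilon_x\big)\quad(t=\tau).$$
It is at most $\mathsf{poly}\cdot\beta$ at all times.

Each later group applies $\sigma(\beta U_i\,\cdot)$ to the previous group, one step later, with error $\nu$. We have $\beta n\le1$ and $\nu/\beta^K=\rho^2\bar n\beta/\Lambda\le\varepsilon_x$. Consequently,
$$\zeta_L=\frac{\Lambda}{\mathsf{gain}}\big(N(x^\star)\pm\mathsf{poly}\cdot\varepsilon_x\big),\qquad |\zeta_\ell|\le\frac{\Lambda}{\mathsf{gain}}\,\mathsf{poly}\cdot\varepsilon_x\quad(\ell<L).$$
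All these quantities are at most $\mathsf{poly}\cdot\beta\le\varepsilon_x$, so the run stays small by induction on time. Lemma 7.2(b) now gives
$$F_L=\Lambda N(x^\star)\pm\mathsf{poly}\cdot(1+\Lambda\varepsilon_x^{2/3})=\Lambda(N(x^\star)\pm\varepsilon).\qquad\square$$

*Proof of Corollary 4.1.* For an odd integer $s$, we have $\mathrm{sign}(s)=\sigma(s+1)-\sigma(s-1)-1$. So a polynomial-size majority circuit of constant depth is a $(K,n)$-network with $K=O(1)$ and $n=\mathsf{poly}(L)$. Apply Theorem 3 with $\varepsilon=\frac12$, choosing first $1/\varepsilon_x=\Lambda$ and then $m$ to be large polynomials in $L$. The distance is at most $\varepsilon_x$.

Conversely, apply Theorem 4 with $\mu=\rho^{-100}$. Since $m\le\mathsf{poly}(L)$, a constant $K$ gives error below $\frac14$. Fix the vectors $\xi$ and round the weights to $O(\log m)$ bits, at a cost of another $\frac14$. The resulting network can be evaluated in $\mathsf{TC}^0$, which contains iterated addition, multiplication and comparison [12]. □

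### 8.2 Planting an Arbitrary Circuit

The construction above loses a factor $\beta$ per layer. Weight sharing lets us avoid this loss. If a neuron holds its value for $H$ steps, the bulk stores $H$ nearly orthogonal copies of it. A vector of norm $O(H^{-1/2})$ then reads the value back at full strength.

*Proof of Theorem 5.* Set
$$\tau=L-2,\quad H=\lfloor L/(3000n^2)\rfloor,\quad P=n(H+1)+1,\quad \beta=\varepsilon_x^2,\quad \Lambda=1/\varepsilon_x .$$
Then $nP\le L/1000$. Let $\mathcal S$ contain one neuron per gate and two output neurons. Identify the bits $-1,+1$ with the truth values $0,1$. We use three kinds of probes.

- The constant $1$ is read by $2\mathbf e/\varepsilon_x$ at lag $0$.
- Input $i$ is read by $(\mathbf e_{\rm bit}+\mathbf e)/\varepsilon_x$ at lag $(n-i)P$, where $\mathbf e_{\rm bit}$ is the coordinate holding $b/2$.
- A gate is read by putting weight $1/(\beta H)$ on its $y$-coordinate at each lag $0,\dots,H-1$.

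A gate with inputs $p,q$ gets the row $\beta(v_{\rm one}-2v_p-2v_q)$. The two output neurons get the rows $\beta(v_{\rm out}+6v_{\rm clock})$ and $\beta(v_{\rm one}+6v_{\rm clock})$, where $v_{\rm out}$ reads the last gate. On these two neurons, let $u=\frac{2\Lambda}{\mathsf{gain}\cdot\beta}(2,-1)$.

Each row has norm at most $8/\sqrt H+O(\varepsilon_x)$, and $\|u\|\le\varepsilon_x$. Hence $\|W'\|_F=O(\sqrt{n/H})=O(\sqrt{n^3/L})$.

*The run is small.* While the run is small, every reading has error $O(\varepsilon_x)$, and $\nu/\beta\le\varepsilon_x$. The main terms of the input and gate readings are nonnegative, and that of the constant is at most $1$. So every gate neuron stays in $[0,1.1\beta]$, and every gate reading is at most $1.2$. The output neurons are $O(\beta)$, and $|\zeta_\ell|=O(\Lambda/\mathsf{gain})$. Smallness follows by induction.

*The gates settle.* Consider the times $t\in[\tau-P+1,\tau]$. Lemma 7.1(c) gives $\alpha_l\ge0.97$ for the three kinds of probes, and the probe of input $i$ falls inside the block carrying $b_i$. Call a reading *correct* if it is $O(\varepsilon_x)$ for truth value $0$, and lies in $[0.85,1.2]$ for truth value $1$. The input readings are correct throughout this interval.

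Suppose both readings of a gate are correct. If either truth value is $1$, the preactivation is negative, so the neuron is exactly $0$. Otherwise the neuron lies in $[0.9\beta,1.1\beta]$. Thus errors do not accumulate. By induction in topological order, gate $i$ is read correctly from time $\tau-P+1+i(H+1)$ through time $\tau$. In particular, the last gate is read correctly at time $\tau$.

*The output.* By (7.1), the output neurons are $O(\beta\varepsilon_x)$ up to time $\tau$. At time $\tau+1$ they equal $\beta$ times the readings of the last gate and of the constant, up to $o(\beta)$. Therefore
$$f(b)\cdot\mathsf{gain}\cdot\zeta_L\ge1.2\Lambda,\qquad |\zeta_\ell|=O(\varepsilon_x\Lambda/\mathsf{gain})\quad(\ell<L).$$
Lemma 7.2(b) gives $f(b)F_L\ge\Lambda$, and $\lambda\Lambda\ge1$. □

## 9 Proof of Theorem 2

Apply Theorem 3 with $K=1$, $n=\mathsf{poly}(\rho)$, $\varepsilon=\frac12$ and $\Lambda=2/\varepsilon_x$. Its hypotheses follow from (4.1), and $\beta/\varepsilon_x^2\le\Delta_+/\sqrt m$. So, w.h.p.,
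$$\mathsf{OPT}_{\Delta_+}=0\ \text{ whenever some }(1,n)\text{-network satisfies }y^\star N(x^\star)\ge1\text{ almost surely.} \tag{9.1}$$

*Part (a).* A parity is a piecewise linear function of $\sum_{\ell\in J}b_\ell$ with at most $L$ pieces. So (9.1) gives the first claim.

For the second claim, note that the input distribution does not depend on $J$, and the $\chi_J$ are orthonormal. Bessel's inequality, Lemma A.1(a) and Lemma 6.1 give
$$\sum_J\Big(\big|\mathbb E_{\rm reg}[\chi_JF_L(W)]\big|^2+\tfrac1m\big\|\mathbb E_{\rm reg}[\chi_J\nabla F_L(W)]\big\|_F^2\Big)\le\mathsf{poly}(\rho).$$
For all but a $2^{-\Omega(L)}$ fraction of $J$, the summand is at most $\mathsf{poly}(\rho)2^{-L/2}$. For these $J$ and every $\|W'\|_F\le\Delta_-/\sqrt m$, Lemma 6.1 yields
$$\mathbb E[\chi_JF_L(W+W')]\le\mathsf{poly}(\rho)\Big(2^{-L/4}(1+\Delta_-)+\frac{\Delta_-^2}{\varepsilon_x\sqrt m}\Big)+e^{-\Omega(\rho^2)}\le\frac12 .$$
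The last step uses $\Delta_-\le2^{L/8}$ and $\Delta_-^2/(\varepsilon_x\sqrt m)=\varepsilon_x$. The hinge loss is at least $1-\lambda\chi_JF_L$, so the risk is at least $\frac12$.

*Part (b).* This is the standard argument for parities [14]. Fix the initialization and the learner's randomness, both of which are independent of $J$. Write a query as $\phi_0(x^\star)+y^\star\phi_1(x^\star)$, and answer $\mathbb E\phi_0$. By Bessel's inequality, this answer is valid for all but $2^{L/2}$ sets $J$.

If the resulting predictor has risk at most $\frac12$, then its clipping to $[-1,1]$ has correlation at least $\frac12$ with $\chi_J$. This holds for at most four sets. So the learner succeeds on at most $2^{3L/4}+4$ of the $2^{L-3}$ sets.

*Part (c).* Klivans and Sherstov [15] proved that a polynomial-time PAC learner for polynomial-size depth-two majority circuits, with any efficiently evaluable hypothesis, yields a polynomial-time algorithm for the $\widetilde O(n^{1.5})$-unique shortest vector problem. We build such a learner.

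Choose $L$ so that $L-3$ bounds the size and the number of inputs of the circuit. Encode each example as binary tokens with fresh uniform $\xi$, which makes the distribution diffuse. Draw an initialization.

We may assume that all fan-ins are odd. The sum entering the top gate is then a $(1,n)$-network with margin at least $1$, so $\mathsf{OPT}_{\Delta_+}=0$ by (9.1). The assumed algorithm therefore returns a predictor whose hinge risk, and hence classification error, is at most $\varepsilon$. Fixing the vectors $\xi$ at random gives a deterministic hypothesis, whose error is at most $10\varepsilon$ with probability $0.9$. Repetition and validation boost the confidence. □

# Appendix

## A Random Initialization: Basic Properties

**Lemma A.1** ([1, Lemma B.1(a,c,d,f,h,i,j)], building on [2]). *Let $\varepsilon_x\in[0,1/L]$. Fix a sequence with $\|x_1\|=1$ and $\|x_\ell\|=\varepsilon_x$ for $\ell\ge2$. W.h.p., for all $\ell$ and all $i\le j$:*

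*(a) $\frac12\le\|h_\ell\|\le2$, $\ \|g_\ell\|_\infty\le O(\rho/\sqrt m)$, and $\|Bh_\ell\|\le O(\rho)$.*

*(b) For $s\in(\rho^2/m,1]$, at most $O(sm)$ coordinates have $|g_{\ell,k}|\le s/\sqrt m$.*

*(c) Every entry of $\mathsf{Back}_{i\to j}$ is $O(\rho/\sqrt d)$ in absolute value.*

*(d) $\|D_jW\cdots D_iW\|\le O(L^3)$.*

*(e) $|u^\top WD_jW\cdots D_iWv|\le O(\rho\sqrt{s/m})\|u\|\|v\|$ for all $s$-sparse $u,v$ with $s\le m/\rho^3$.*

We also use the following standard Gaussian estimates, which hold w.h.p. The bound (e) holds for $W$ itself, $\|W\|\le3$, $\|B\|\le2\sqrt m$, and $\|A\|\le3$ when $d_x<m$.

## B Proof of Lemma 7.1

Let $\kappa(c)=\frac1\pi\big(\sqrt{1-c^2}+(\pi-\arccos c)\,c\big)$ be the arc-cosine kernel [16]. It satisfies $\kappa\ge0$, $\kappa(1)=1$ and $\kappa'(c)=1-\frac1\pi\arccos c$.

Align two admissible sequences at their last tokens, padding the shorter one on the left with zeros. Their *ideal* squared norms $q,q'$ and inner product $Q$ start at zero. On each pair of tokens $z,z'$, they are updated in order by
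$$q\leftarrow q+\|z\|^2,\qquad q'\leftarrow q'+\|z'\|^2,\qquad Q\leftarrow\sqrt{qq'}\,\kappa\Big(\frac{Q+\langle z,z'\rangle}{\sqrt{qq'}}\Big), \tag{B.1}$$
with $Q=0$ while $qq'=0$. This is the familiar infinite-width recursion [17]. We need a uniform rate, which we prove with the Gram–Schmidt device of [2].

**Lemma B.1.** *W.h.p., for all admissible $z,z'$ and all $t,t'$, the inner product $\langle\bar h_t(z),\bar h_{t'}(z')\rangle$ is within $m^{-1/3}$ of its ideal value.*

*Proof.* First fix the two sequences and run them in time order. Orthonormalize their successive states to obtain $e_1,\dots,e_{2L}$, choosing a new direction by a fixed rule when a state is linearly dependent on the earlier ones. Let $\bar W$ be the recurrent matrix of the bulk.

Each $e_i$ is determined by the input matrix and $\bar We_1,\dots,\bar We_{i-1}$. Hence the matrix $Z$ formed by the columns $\bar We_i$ and the input matrix has i.i.d. $\mathcal N(0,2/m)$ entries. Every preactivation equals $Zc$, where $c$ lists the coordinates of the previous state and of the current token.

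Bernstein's inequality and a net in dimension $2L+\bar n$ show that, with probability $1-e^{-\Omega(m^{1/5})}$,
$$\langle\sigma(Zc),\sigma(Zc')\rangle=\|c\|\|c'\|\,\kappa\Big(\frac{\langle c,c'\rangle}{\|c\|\|c'\|}\Big)\pm m^{-2/5}\qquad\text{for all }\|c\|,\|c'\|\le2 .$$
The $|\mathcal S|$ missing rows change the mean by only $O(|\mathcal S|/m)$. So the actual quantities obey (B.1) with error $m^{-2/5}$ per step. In particular, the squared norms drift by at most $Lm^{-2/5}$.

For $q,q'\in[\frac12,3]$, the function $\sqrt{qq'}\kappa(s/\sqrt{qq'})$ has $s$-derivative in $[0,1]$. Its $q$-derivative is at most $\frac1{2\pi}\sqrt{q'/q}\le1$ in absolute value, and likewise for $q'$. Before a sequence begins, its state is exactly zero. Thus the inner product drifts by $O(L^2m^{-2/5})$.

A union bound over the net of sequences used in Lemma 7.2 completes the proof. □

*Proof of Lemma 7.1.* By scaling, assume $\|w\|=1$. Let $z^\pm$ be the seed followed by the tokens $z^\pm_{\tau-l}=\pm\omega w_l$, and define
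$$v_w=\frac{\bar h_\tau(z^+)-\bar h_\tau(z^-)}{2\omega}.$$
Since $\kappa(c)\ge c$, the ideal squared distance between these two states is at most $4\omega^2$. So $\|v_w\|\le2$.

By Lemma B.1, $\langle v_w,\bar h_t(z)\rangle$ is within $m^{-1/3}/\omega\le\varepsilon_x^3$ of its ideal value. To compute that value, run (B.1) on $z$ and $z^+$. Keep the norms fixed, and multiply each inner product $\omega\langle w_l,z_{t-l}\rangle$ by a parameter $s\in[-1,1]$. The endpoints $s=\pm1$ correspond to $z^\pm$. By the chain rule,
$$\frac{dQ}{ds}=\omega\sum_l\langle w_l,z_{t-l}\rangle\prod_{l'\le l}\kappa'(c_{l'}),$$
where $c_{l'}$ is the argument of $\kappa$ at lag $l'$. Integrating over $s$ gives the stated formula, with $\alpha_l$ the average of the product. For lags before the start of $z$, we may put $\alpha_l=1$.

It remains to bound the factors. Let $r_i$ be one minus the argument of $\kappa$, taken $i$ steps after the later of the two seeds. Then $r_0=0$ if $t=\tau$, and $r_0=1$ otherwise. Put $\varphi(r)=1-\kappa(1-r)$. Since $q,q'\ge1$, the update (B.1) on tokens $z,z'$ gives
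$$r_{i+1}\le\varphi(r_i)+\|z\|^2+\|z'\|^2 .$$
The function $\varphi$ is increasing and 1-Lipschitz, so $r_i\le\varphi^{\circ i}(r_0)+2\omega^2$.

From $\arccos(1-r)\ge\sqrt{2r}$ we get $\varphi(r)\le r-r^{3/2}/4$ on $[0,1]$. Hence $\varphi(r)^{-1/2}\ge r^{-1/2}+\frac18$, and $\varphi^{\circ i}(1)\le\min\{1,64/i^2\}$. This is the known quadratic decay for ReLU correlations [18].

Since $r_i\le1+2\omega^2$, every factor is at least $\frac13$, which gives (a). Also $\kappa'(1-r)\ge1-\sqrt{r/2}$. If $t=\tau$, every factor is therefore at least $1-\omega$, which gives (b). In case (c), every relevant $i$ is at least $L/4$, so every factor is at least $1-24/L-\omega$. □

## References

[1] Z. Allen-Zhu and Y. Li. Can SGD learn recurrent neural networks with provable generalization? NeurIPS 2019. arXiv:1902.01028.

[2] Z. Allen-Zhu, Y. Li and Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS 2019.

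[3] A. Panigrahi and N. Goyal. Learning and generalization in RNNs. NeurIPS 2021.

[4] L. Wang, B. Shen, B. Hu and X. Cao. On the provable generalization of recurrent neural networks. NeurIPS 2021.

[5] Y. Bai and J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR 2020.

[6] C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS 2020.

[7] A. Daniely, N. Srebro and G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. NeurIPS 2023.

[8] W. Maass, P. Joshi and E. Sontag. Computational aspects of feedback in neural circuits. PLoS Computational Biology, 2007.

[9] D. Sussillo and L. F. Abbott. Generating coherent patterns of activity from chaotic neural networks. Neuron, 2009.

[10] W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. ICML 2024.

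[11] Y. H. Lim, Q. Zhu, J. Selfridge and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. ICLR 2024.

[12] A. Chandra, L. Stockmeyer and U. Vishkin. Constant depth reducibility. SIAM Journal on Computing, 1984.

[13] D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. JCSS, 1989.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[15] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.

[16] Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[17] S. Alemohammad, Z. Wang, R. Balestriero and R. Baraniuk. The recurrent neural tangent kernel. ICLR 2021.

[18] S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML 2019.
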